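# A Short Proof of the Minimax Rates for Dyadic Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Scott and Nowak showed that one penalized dyadic decision tree attains nearly minimax classification rates while adapting to noise level, intrinsic dimension, relevant features, and boundary smoothness. This paper gives a short, self-contained proof for the same classifier and the same penalty. One lower-tail Chernoff bound and Jensen's inequality give the oracle inequality, and one geometric sum then gives all four rates. The lower bounds follow from comparing distributions in pairs. The stated rates are recovered in full whenever their exponent is below $1/2$, which includes every effective dimension of three or more. In the remaining cases the stated rates are shown to be false. In particular, in dimension two the classifier loses exactly one further factor of $\log n$.

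## I. Introduction

Dyadic decision trees (DDTs) are classifiers that repeatedly bisect the feature space along coordinate axes. The main result of Scott and Nowak [1, Theorems 6–9] is that a DDT chosen by penalized empirical risk minimization adapts in four ways. Its expected excess risk is stated to be of order $(\log n/n)^\nu$, with the following exponents.

**Noise level:** $\nu=\kappa/(2\kappa+d-2)$ for noise exponent $\kappa$ in dimension $d$.

**Intrinsic dimension:** $\nu=1/d'$ for data of dimension $d'$.

**Relevant features:** $\nu=1/d''$ when only $d''$ features matter.

**Boundary smoothness:** $\nu=\gamma/(\gamma+d-1)$ for a decision boundary of Hölder regularity $\gamma\le1$.

Theorem 3 below is this result. Its entire proof is in Sections VII-A and VII-C. Three observations shorten the analysis.

First, the Chernoff bound that controls the error in a cell also controls its own variance term. The random penalty then needs an upper bound only at one fixed tree and only in expectation, which Jensen's inequality supplies. This removes the two-sided deviation bounds, both of Okamoto's inequalities, and the separate uniform comparison of true and empirical cell masses used in [1].

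Second, each of the four problems enters only through three exponents, which describe the number of leaves at each scale, their mass, and the approximation error. One lemma and one sum replace the four separate analyses in [1, Lemmas 8–15].

Third, each class contains a full hypercube of distributions. The lower bounds therefore need no packing lemma, Fano inequality, or Kullback–Leibler computation.

The statements of [1] need a correction when $\nu\ge1/2$. At $\nu=1/2$ the worst-case rate of the classifier is exactly $(\log n)^{3/2}/\sqrt n$. When $\nu>1/2$, which means effective dimension one, no rule improves on $n^{-1/2}$. Both facts are proved here, so the rates of [1] that are not recovered are refuted.

Section II defines the classifier and Section III states the oracle inequality. Section IV describes the distributions and their lower bounds. Section V states the rates, Section VI concludes, and Section VII contains the proofs.

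### A. Notation

Let $(X,Y)$ take values in $\mathcal X\times\{0,1\}$, where $\mathcal X=[0,1]^d$. Denote its law by $\mathbb P$ and its first marginal by $\mathbb P_X$. The sample consists of $n\ge2$ independent copies, with law $\mathbb P^n$ and expectation $\mathbb E^n$. Lebesgue measure is $\lambda$, and throughout
$$\epsilon=\frac{\log n}{n}.$$

A classifier $f$ has risk $R(f)=\mathbb P(f(X)\ne Y)$ and empirical risk $\widehat R_n(f)$. Fix a version of $\eta(x)=\mathbb P(Y=1\mid X=x)$. The Bayes classifier $f^*$ is the indicator of $G^*=\{\eta\ge1/2\}$, and $\partial G^*$ is the boundary of this set relative to $\mathcal X$. With $R^*=R(f^*)$,
$$R(f)-R^*=\int_{\{f\ne f^*\}}|2\eta-1|\,d\mathbb P_X. \tag{1}$$

The symbols $\preccurlyeq$, $\succcurlyeq$, $\asymp$ denote comparison up to constants for large $n$. The constants and the threshold on $n$ are uniform over the class of distributions considered. A dyadic integer is one of $1,2,4,\ldots$

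### B. Rates of Convergence in Classification

Rates under assumptions on the decision boundary and the nearby noise were developed by Mammen and Tsybakov [4], Tsybakov [5], and Tsybakov and van de Geer [6]. The lower bounds of [1] rest on [4], [5] and, for the noise class, on Fano's lemma. We use instead the classical method of Assouad and Le Cam [7], which is standard in classification [8], [9]. The point added here is that a suitable full hypercube satisfies the noise condition, which [1, Section VIII-E] regarded as the obstacle to this method.

### C. Decision Trees

The closest work is [1], together with its conference predecessors [2], [3]. We know of no shorter proof for this classifier. Later analyses by Blanchard et al. [10], Binev et al. [11], and Xu, Ghosh and Tan [12] treat other tree classifiers under other assumptions.

Several ingredients below are borrowed. Bounding the error leaf by leaf is due to Mansour and McAllester [13]. The code for cells, the use of the relative Chernoff bound, and refinement along the decision boundary come from [1]. Solving a quadratic to make a relative deviation bound empirical is a standard device [14]. So is taking expectations at a fixed competitor, as in complexity regularization [15].

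## II. Dyadic Decision Trees

For a dyadic integer $m$, the dyadic intervals of length $1/m$ are $[0,1/m]$ and $(t/m,(t+1)/m]$ for $1\le t<m$. A *cell* is a product of $d$ dyadic intervals, and $\mathcal P_m$ is the partition of $\mathcal X$ into cubic cells of side $1/m$.

A DDT $T$ starts from $\mathcal X$, repeatedly bisects a cell along some coordinate, and labels each leaf 0 or 1. Its set of leaves is $\pi(T)$. For a dyadic integer $M$, let $\mathcal T_M$ be the set of DDTs whose leaves have all sides at least $1/M$.

A cell $A$ at depth $i$ has volume $2^{-i}$ and is assigned the codelength $[\![A]\!]=2i+1+i\log_2d$. There are at most $(2d)^i$ such cells, so
$$\sum_A2^{-[\![A]\!]}\le1. \tag{2}$$
Let $p_A=\mathbb P_X(A)$, let $\hat p_A$ be the fraction of the sample in $A$, and put
$$u_A=\frac{[\![A]\!]\log2+\log n}{n},\qquad w_A=\max(\hat p_A,u_A),\qquad \varphi_A=\sqrt{8w_A\Big(u_A+\frac{\log 2}{n}\Big)}.$$
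The classifier is
$$\widehat T_n\in\arg\min_{T\in\mathcal T_M}\ \widehat R_n(T)+\Phi_n(T),\qquad \Phi_n(T)=\sum_{A\in\pi(T)}\varphi_A. \tag{3}$$
This is the rule of [1, (1) and (9)], with the choice $\delta=1/n$ made there. We use only that
$$8w_Au_A\le\varphi_A^2\le16w_Au_A. \tag{4}$$

## III. A Risk Bound for Trees

Define the deterministic quantity
$$\Psi_n(T)=4\sum_{A\in\pi(T)}\sqrt{(p_A+u_A)u_A}.$$

**Theorem 1** *For every distribution and every $T\in\mathcal T_M$,*
$$\mathbb E^n\{R(\widehat T_n)\}\le R(T)+\Psi_n(T)+\frac2n.$$

See Section VII-A for the proof.

**Remark 1** The oracle inequality [1, (12)] has $2\tilde\Phi_n(T)+3/n$ in place of the last two terms, where
$$\tilde\Phi_n(T)=\sum_{A\in\pi(T)}\sqrt{32\max(p_A,u_A/2)\,\big(u_A+(\log2)/n\big)}.$$
Since $\Psi_n\le\sqrt{3/2}\,\tilde\Phi_n$, Theorem 1 implies it.

## IV. Complexity and Noise Assumptions

### A. The Four Classes

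Fix $c_0,c_1,c_2>0$. Every condition involving $m$ is required for all dyadic integers $m$. Two conditions recur, and we keep their labels from [1].

**0A** $\mathbb P_X\le c_0\lambda$.

**1B** $\partial G^*$ meets at most $c_1m^{d-1}$ cubes of $\mathcal P_m$.

Call a cell *mixed* if $f^*$ is not $\mathbb P_X$-almost surely constant on it. Cells are connected, so every mixed cell meets $\partial G^*$.

Let $\mathcal T_m(c_1)$ consist of the trees in $\mathcal T_m$ with at most $2c_12^{\lceil i/d\rceil(d-1)}$ nodes at each depth $i\ge1$. Let $T_m^*$ minimize $\lambda\{T\ne f^*\}$ over $\mathcal T_m(c_1)$, with ties broken in any way. The four classes are as follows.

- $\mathcal D_{\rm noise}$, for $1\le\kappa<\infty$: **0A** and **1B** hold, and $R(T_m^*)-R^*\le(c_2/m)^\kappa$.
- $\mathcal D_{\rm man}$, for $d'\in\{1,\ldots,d\}$: every cube of $\mathcal P_m$ has mass at most $c_0m^{-d'}$, and at most $c_1m^{d'-1}$ of them are mixed.
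- $\mathcal D_{\rm rel}$, for $d''\in\{1,\ldots,d\}$: **0A** and **1B** hold, and $f^*$ is a function of some $d''$ coordinates.
- $\mathcal D_{\rm BF}$, for $d\ge2$ and $0<\gamma\le1$: **0A** holds, and $\partial G^*$ is the graph, over some $d-1$ coordinates, of a function $g$ with $|g(x)-g(x')|\le c_1|x-x'|^\gamma$.

**Remark 2** For the manifold class, [1] counts all cubes meeting $\partial G^*$. Counting only mixed cubes gives a larger class, so our upper bound covers that of [1]. Our lower bound refers to the larger class, whose definition does not depend on the values of $\eta$ away from the data.

**Remark 3** The class $\mathcal D_{\rm rel}$ expresses irrelevance in the form used in the proof of [1, Theorem 8] and asserted just after that theorem. Independence of individual coordinates from $Y$ would not suffice. Given any problem, add two uniform coordinates and flip the label when exactly one exceeds $1/2$. Every coordinate is then independent of the label, but the problem is no easier.

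To each class we attach exponents $a,b,s$, and we set
$$r=2s+2a-b,\qquad \nu=s/r.$$

| Class | Result in [1] | $a$ | $b$ | $s$ | $r$ |
|---|---|---|---|---|---|
| $\mathcal D_{\rm noise}$ | Theorem 6 | $d-1$ | $d$ | $\kappa$ | $2\kappa+d-2$ |
| $\mathcal D_{\rm man}$ | Theorem 7 | $d'-1$ | $d'$ | $1$ | $d'$ |
| $\mathcal D_{\rm rel}$ | Theorem 8 | $d''-1$ | $d''$ | $1$ | $d''$ |
| $\mathcal D_{\rm BF}$ | Theorem 9 | $d-1$ | $d-1+\gamma$ | $\gamma$ | $d-1+\gamma$ |

In every row $0<b-a\le s$, and hence $r\ge b$. Moreover, $1/2-\nu$ has the sign of $2a-b$.

### B. Lower Bounds

**Theorem 2** *Let $\mathcal D$ be any of the four classes, with $c_0,c_1\ge1$. Then*
$$\inf_{\widehat f_n}\sup_{\mathcal D}\Big[\mathbb E^n\{R(\widehat f_n)\}-R^*\Big]\succcurlyeq n^{-\min(\nu,1/2)},$$
*where the infimum is over all discrimination rules. For $\mathcal D_{\rm BF}$, any $c_1>0$ is allowed.*

This includes [1, Theorem 5], whose proof takes $c_1\ge4d$. The restrictions on the constants exclude only degenerate cases. If $c_0<1$ the classes are empty, and if $c_1<1$ the first three allow only constant Bayes classifiers. The proof is in Section VII-B.

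## V. Adaptive Rates for Dyadic Decision Trees

### A. The Main Theorem

**Theorem 3** *Let $\mathcal D$ be any of the four classes, and let $M\succcurlyeq(n/\log n)^{1/r}$. The rule (3) satisfies*
$$\sup_{\mathcal D}\Big[\mathbb E^n\{R(\widehat T_n)\}-R^*\Big]\preccurlyeq
\begin{cases}
(\log n/n)^{\nu}, & \nu<1/2,\\
(\log n/n)^{1/2}\log n, & \nu=1/2,\\
(\log n/n)^{1/2}, & \nu>1/2.
\end{cases}$$

The hypothesis on $M$ follows from the one in each of [1, Theorems 6–9]. Since $r\ge1$, the choice $M\succcurlyeq n/\log n$ serves all classes at once, and the rule then uses none of their parameters. By Theorem 2, every rate is minimax optimal up to logarithmic factors. The proof is in Section VII-C.

### B. The Two-Dimensional Case

The case $\nu=1/2$ consists of $\mathcal D_{\rm noise}$ with $d=2$, $\mathcal D_{\rm man}$ with $d'=2$, $\mathcal D_{\rm rel}$ with $d''=2$, and $\mathcal D_{\rm BF}$ with $d=2$, $\gamma=1$. Here [1] states the rate $(\log n/n)^{1/2}$. The discrepancy first arises in the proof of [1, Lemma 8], where $\sum_{p=1}^{\ell}2^{p(d/2-1)}$ is bounded by a constant times its last term. That step fails at $d=2$, and so does the stated rate.

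**Theorem 4** *Let $\mathcal D$ be any of the four classes, with $\nu=1/2$ and $c_0,c_1\ge1$. For every choice of $M$,*
$$\sup_{\mathcal D}\Big[\mathbb E^n\{R(\widehat T_n)\}-R^*\Big]\succcurlyeq(\log n/n)^{1/2}\log n.$$

The proof is in Section VII-D. Its planar example satisfies the hypotheses of all four theorems of [1] as printed.

## VI. Conclusions

The four adaptivity properties of DDTs follow from one tail bound and one sum over scales. The sum is dominated by its finest scale when $\nu<1/2$ and by its coarsest when $\nu>1/2$. At $\nu=1/2$ all scales contribute equally, and the classifier pays for each. We do not decide whether another rule attains $(\log n/n)^{1/2}$ in that case.

The proof of Theorem 3 applies to any class satisfying the conclusion of Lemma 2 below with $0<b-a\le s$. For example, $(a,b,s)=(d^*-1,\ d^*-1+\gamma,\ \kappa\gamma)$ gives $\nu=\kappa/(2\kappa+\rho^*-1)$ with $\rho^*=(d^*-1)/\gamma$. This is the combined exponent announced in [1, Section VII].

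## VII. Proofs

We use the relative Chernoff bound [16]: if $n\hat q$ is binomial with parameters $n,q$, and $u>0$, then
$$\Pr\big(q>\hat q+\sqrt{2qu}\big)\le e^{-nu}. \tag{5}$$
For $q=0$ this is trivial. Otherwise it is Markov's inequality applied to $\mathbb E\,e^{nt(q-\hat q)}\le e^{nq(t-1+e^{-t})}\le e^{nqt^2/2}$ with $t=\sqrt{2u/q}$.

### A. Proof of Theorem 1

For a cell $A$ and a label $y$, let $q=\mathbb P(X\in A,\,Y\ne y)$ and let $\hat q$ be the corresponding sample frequency. Let $\Omega$ be the event that
$$q\le\hat q+\sqrt{2qu_A}\qquad\text{for all }(A,y). \tag{6}$$
Since $e^{-nu_A}=2^{-[\![A]\!]}/n$, the union bound with (2) and (5) gives $\mathbb P^n(\Omega^c)\le2/n$.

Both $\hat q$ and $u_A$ are at most $w_A$. On $\Omega$ we therefore have $q\le w_A+\sqrt{2qw_A}$, and solving this quadratic inequality gives
$$q\le(2+\sqrt3)\,w_A\le3.75\,w_A. \tag{7}$$
Substituting (7) into the square root in (6) and using (4),
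$$q\le\hat q+\sqrt{7.5\,w_Au_A}\le\hat q+0.97\,\varphi_A.$$
Summing over the labeled leaves of $\widehat T_n$ shows that, on $\Omega$,
$$R(\widehat T_n)\le\widehat R_n(\widehat T_n)+0.97\,\Phi_n(\widehat T_n). \tag{8}$$
(The factor $0.97$ matters only for Theorem 4.)

Now fix $T\in\mathcal T_M$. By (3), (8), and $R\le1$, every sample satisfies
$$R(\widehat T_n)\le\widehat R_n(T)+\Phi_n(T)+\mathbb I_{\Omega^c}. \tag{9}$$
Take expectations. The first term on the right has mean $R(T)$, and the last has mean at most $2/n$. By (4) and Jensen's inequality,
$$\mathbb E^n\varphi_A\le4\,\mathbb E^n\sqrt{(\hat p_A+u_A)u_A}\le4\sqrt{(p_A+u_A)u_A},$$
so the middle term has mean at most $\Psi_n(T)$. ■

**Remark 4** The high-probability inequality [1, (11)] is not needed for the rates, but it also follows. Bound each $4\sqrt{(\hat p_A+u_A)u_A}$ by its tangent at $p_A$, whose slope lies in $[0,2]$. Then $\widehat R_n(T)+\Phi_n(T)$ is at most $R(T)+\Psi_n(T)$ plus a centered average of independent $[0,3]$-valued variables. By Hoeffding's inequality, this average exceeds $3\sqrt{\epsilon/2}$ with probability at most $1/n$. Since $\tilde\Phi_n(T)\ge\sqrt{32\epsilon}$, (9) gives $R(\widehat T_n)\le R(T)+2\tilde\Phi_n(T)$ with probability at least $1-3/n$.

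### B. Proof of Theorem 2

We use the following form of Assouad's lemma.

**Lemma 1** *Fix $\mathbb P_X$, disjoint sets $S_1,\ldots,S_K$ of mass $\mu$ each, and $\beta\in(0,1]$ with $n\mu\beta^2\le1/2$. For $\sigma\in\{-1,1\}^K$, let $\mathbb P_\sigma$ have $\eta=(1+\sigma_i\beta)/2$ on $S_i$, with $\eta$ not depending on $\sigma$ elsewhere. Then every rule has expected excess risk at least $K\mu\beta/16$ under some $\mathbb P_\sigma$.*

*Proof:* Let $\sigma,\sigma'$ differ only in coordinate $i$, and let $p,p'$ be densities of the two sample laws. By Cauchy–Schwarz,
$$2\int\min(p,p')\ge\Big(\int\sqrt{pp'}\Big)^2=\big(1-\mu+\mu\sqrt{1-\beta^2}\big)^{2n}\ge(1-n\mu\beta^2)^2\ge\frac14.$$
For any classifier, the contributions of $S_i$ to (1) under $\sigma$ and $\sigma'$ sum to $\mu\beta$. For any rule, their expectations therefore sum to at least $\mu\beta\int\min(p,p')\ge\mu\beta/8$. Average over $\sigma$ and sum over $i$. ■

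If $\nu>1/2$, take $\mathbb P_X=\lambda$, $K=1$, $S_1=\mathcal X$, and $\beta=1/(2\sqrt n)$. Both Bayes classifiers are constant, so both distributions lie in $\mathcal D$, and the lemma gives the result.

If $\nu\le1/2$, choose a dyadic integer $m$ with $n^{1/r}\le m<2n^{1/r}$. Put $\beta=c\,m^{b-a-s}$, where $c=\min(1/2,c_2^\kappa)$ for $\mathcal D_{\rm noise}$ and $c=1/2$ otherwise. It suffices to find a family in $\mathcal D$ as in Lemma 1 with
$$K\asymp m^a,\qquad \mu\asymp m^{-b},\qquad \mu\le m^{-b}.$$
Indeed, then $n\mu\beta^2\le c^2nm^{-r}\le1/4$ and $K\mu\beta\asymp m^{-s}\asymp n^{-\nu}$.

*The class $\mathcal D_{\rm noise}$.* Fix a dyadic integer $D\ge d$ and suppose $m\ge D$. Let $\mathbb P_X=\lambda$, and let the $S_i$ be the $K=m^{d-1}/D$ cubes of $\mathcal P_m$ in the closed slab $\{x_1\le1/D,\ x_d\le1/m\}$. Put $\eta=1/2$ off the slab. We check the conditions at each dyadic resolution $k$.

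For $k<m$, the boundary lies in the slab, which meets at most $k^{d-1}$ cubes of $\mathcal P_k$. By (1), every classifier has excess risk at most $\beta/m=cm^{-\kappa}\le(c_2/k)^\kappa$.

For $k\ge m$, the boundary lies in the $dK$ upper faces of the $S_i$. These meet at most $dK(k/m)^{d-1}\le k^{d-1}$ cubes. Also, $f^*$ is represented by the tree that, for $\log_2m$ rounds, bisects in every coordinate each cube touching $\{x_d=0\}$. Round $j$ creates at most $2^d2^{(j-1)(d-1)}=2\cdot2^{j(d-1)}$ nodes at each of its depths. Hence $f^*\in\mathcal T_k(c_1)$ and $R(T_k^*)=R^*$.

*The classes $\mathcal D_{\rm man}$ and $\mathcal D_{\rm rel}$.* Use the same family with $\kappa=1$ in dimension $d'$ or $d''$. Append coordinates on which $\eta$ does not depend, equal to zero in the first case and independent and uniform in the second.

*The class $\mathcal D_{\rm BF}$.* Let $\mathbb P_X=\lambda$ and $c'=\min(c_1,1/2)$. Let $B_i$ run over the $m^{d-1}$ open grid cubes of side $1/m$ in $[0,1]^{d-1}$, and set
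$$S_i=\{(x,t):x\in B_i,\ \ 0\le t-\tfrac12<c'\operatorname{dist}(x,\partial B_i)^\gamma\}.$$
By scaling, $\mu$ is a constant in $(0,1]$ times $m^{-b}$. Put $\eta=\mathbb I_{\{t\ge1/2\}}$ elsewhere. Then $\partial G^*$ is the graph of $\frac12+c'\operatorname{dist}(x,F)^\gamma$, where $F=\mathbb R^{d-1}\setminus\bigcup_{\sigma_i=-1}B_i$. This function is Hölder with exponent $\gamma$ and constant $c'$. ■

### C. Proof of Theorem 3

**Lemma 2** *For each of the four classes there is a constant $C$ with the following property. For every distribution in the class and every integer $\ell\ge0$, some $T\in\mathcal T_{2^\ell}$ satisfies:*

1. *$R(T)-R^*\le C2^{-s\ell}$;*
2. *the leaves of $T$ fall into generations $j=0,\ldots,\ell$, where generation $j$ has at most $C2^{aj}$ leaves, each of mass at most $C2^{-bj}$.*

*Proof:* For $\mathcal D_{\rm noise}$, take $T=T^*_{2^\ell}$ and assign a leaf of depth $i$ to generation $\lceil i/d\rceil$. The first property is the noise condition. Generation $j\ge1$ has at most $2c_1d\,2^{j(d-1)}$ leaves, each of mass at most $c_02^{-(j-1)d}$. Generation 0 contains at most the root.

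The other three classes have $s=b-a$ and share one construction. For $\alpha\in[0,1]^d$, let $\mathcal Q_j$ be the grid of cells with side $2^{-\lfloor\alpha_ij\rfloor}$ in coordinate $i$. We choose $\alpha$ so that the cells of $\mathcal Q_j$ have mass $O(2^{-bj})$ and only $O(2^{aj})$ of them are mixed.

- For $\mathcal D_{\rm man}$, take $\alpha=(1,\ldots,1)$. Both bounds hold by assumption.
- For $\mathcal D_{\rm rel}$, let $\alpha$ be the indicator of the $d''$ relevant coordinates. Masses are at most $c_02^{-jd''}$. Since $\partial G^*$ is a cylinder, a mixed cell contains $2^{j(d-d'')}$ cubes of $\mathcal P_{2^j}$ that meet it. By **1B**, at most $c_12^{j(d''-1)}$ cells are mixed.
- For $\mathcal D_{\rm BF}$, take $\alpha=(1,\ldots,1,\gamma)$, with the dependent coordinate last. Masses are at most $2c_02^{-j(d-1+\gamma)}$. Over each of the $2^{j(d-1)}$ base cubes, $g$ varies by at most $c_1\sqrt d\,2^{-\gamma j}$, so its graph meets at most $c_1\sqrt d+2$ cells there.

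Start from the root. For $j=1,\ldots,\ell$, divide each mixed leaf into its subcells in $\mathcal Q_j$, which bisects each coordinate at most once. Generation $j$ consists of the final leaves belonging to $\mathcal Q_j$. For $j\ge1$, their number is at most $2^d$ times the number of mixed cells of $\mathcal Q_{j-1}$, which proves the second property.

Label each unmixed leaf to agree with $f^*$ almost surely. The remaining leaves are mixed cells of $\mathcal Q_\ell$ and have total mass $O(2^{(a-b)\ell})$. By (1), this proves the first property. ■

Let $\ell$ be the largest integer with $2^\ell\le\min(M,\epsilon^{-1/r})$, so that $2^\ell\asymp\epsilon^{-1/r}$. Take $T$ from Lemma 2. Its depth is at most $d\ell\preccurlyeq\log n$, so $u_A\preccurlyeq\epsilon$ at every leaf. Since $r\ge b$, we have $\epsilon\le2^{-r\ell}\le2^{-bj}$ for all $j\le\ell$. A leaf of generation $j$ thus satisfies $(p_A+u_A)u_A\preccurlyeq2^{-bj}\epsilon$. Theorem 1 now gives
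$$\mathbb E^n\{R(\widehat T_n)\}-R^*\preccurlyeq\epsilon^\nu+\sqrt\epsilon\,\sum_{j=0}^{\ell}2^{(a-b/2)j}.$$
If $\nu<1/2$, the sum is of the order of its last term, which is $\asymp\epsilon^{-(a-b/2)/r}=\epsilon^{\nu-1/2}$. If $\nu=1/2$, it equals $\ell+1\preccurlyeq\log n$. If $\nu>1/2$, it is bounded. ■

### D. Proof of Theorem 4

We place the same amount of signal at each of about $\log n$ scales, with too little at any one scale to pay for the penalty. The example is a dyadic analogue of the kernel $1/(y-x)$. Equal contributions from all scales in the plane are familiar from optimal matching [17].

*The distribution.* First let $d=2$ and $\mathbb P_X=\lambda$. For $x\ne y$, let $k=k(x,y)\ge1$ be the least integer such that $x$ and $y$ lie in different dyadic intervals of length $2^{-k}$. The set where $k$ takes a given value has area $2^{-k}$. Put $\theta=\sqrt\epsilon/100$ and $c=\min(1,c_2^\kappa)$, taking $\kappa=c=1$ for the classes other than $\mathcal D_{\rm noise}$. Define $\eta=(1+h)/2$, where
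$$h(x,y)=\operatorname{sign}(y-x)\,2^k\min(\theta,\,c2^{-\kappa k}),\qquad h(x,x)=0.$$
Then $|h|\le1$. The boundary $\partial G^*$ is the diagonal, which is a Lipschitz graph meeting $m$ squares of $\mathcal P_m$.

Only the noise condition remains to be checked. Every tree in $\mathcal T_m$ errs on half the area of each diagonal square of $\mathcal P_m$. The tree that subdivides only diagonal squares can be labeled to make no other error. It belongs to $\mathcal T_m(c_1)$, since it has at most $2^{j+1}$ nodes at each of the depths $2j-1$ and $2j$. Hence $T_m^*$ errs only in diagonal squares, and
$$R(T_m^*)-R^*\le\sum_{k>\log_2m}c2^{-\kappa k}\le(c_2/m)^\kappa.$$

*The signal in a cell.* We claim that every cell $A=I\times J$ satisfies
$$\Big|\int_Ah\,d\mathbb P_X\Big|\le2\theta\sqrt{p_A}. \tag{10}$$
By antisymmetry, assume $|I|\le|J|$. If $I$ and $J$ are disjoint, then $2^k\le1/|J|$ on $A$, so the integral is at most $\theta|I|$ in absolute value.

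Otherwise $I\subseteq J$, say with $|J|=2^t|I|$. The square $I\times I$ contributes zero. The set $J\setminus I$ is a union of $t$ dyadic intervals of length at least $|I|$, each covered by the previous case. The total is at most $t\theta|I|\le2\cdot2^{t/2}\theta|I|$, which proves (10).

For $\mathcal D_{\rm man}$ and $\mathcal D_{\rm rel}$ with $d>2$, append coordinates as in Section VII-B. This multiplies the integral and $p_A$ by a common factor in $[0,1]$, so (10) persists.

*The risk of the rule.* Work on the event $\Omega$ of Section VII-A. Summing (7) over the two labels gives $p_A\le8w_A$, so $\varphi_A\ge\sqrt{p_A\epsilon}$ by (4). Every classifier satisfies $R(f)=\frac12-\frac12\int(2f-1)h\,d\mathbb P_X$. Thus (10) gives
$$R(\widehat T_n)\ge\tfrac12-\theta\sum_{A\in\pi(\widehat T_n)}\sqrt{p_A}\ge\tfrac12-0.01\,\Phi_n(\widehat T_n).$$
One of the two single-leaf trees has empirical risk at most $1/2$, and its penalty is $\varphi_{\mathcal X}\le4\sqrt{2\epsilon}\le6\sqrt\epsilon$. Hence (3) and (8) give
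$$R(\widehat T_n)\le\tfrac12+6\sqrt\epsilon-0.03\,\Phi_n(\widehat T_n).$$
Together these imply $\Phi_n(\widehat T_n)\le300\sqrt\epsilon$, and so $R(\widehat T_n)\ge\frac12-3\sqrt\epsilon$. On the other hand,
$$\tfrac12-R^*=\tfrac12\sum_{k\ge1}\min(\theta,c2^{-\kappa k})\ge\frac\theta2\Big\lfloor\frac{\log_2(c/\theta)}{\kappa}\Big\rfloor\succcurlyeq\sqrt\epsilon\,\log n.$$
The excess risk is therefore $\succcurlyeq\sqrt\epsilon\log n$ on $\Omega$. It is nonnegative elsewhere, and $\mathbb P^n(\Omega)\ge1-2/n$. ■
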